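# Rate Minimax Priors on a Sobolev Space: A Sharp Threshold at Lipschitz Constant Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao (2000) showed that in the white noise model no Gaussian prior supported on a Sobolev space has a rate minimax Bayes estimator, although certain Gaussian mixtures do. We determine how far the negative result extends when priors are graded by the limiting Lipschitz constant $L$ of their posterior means, as functions of the data. Priors have finite second moment and do not depend on the sample size $n$. Gaussian and all other log-concave priors have $L\le1$.

The threshold is $L=2$, the Lipschitz constant of the positive-part James–Stein estimator. A prior with $L<2$ misses the minimax rate on every Sobolev ball whose interior it charges. Under any bound on $L$ in $[1,2)$, and for nondecreasing $\ell\ge1$, some prior on the space of smoothness $q$ attains the rate $(\ell(n)/n)^{2q/(2q+1)}$ on all balls if and only if $\int^\infty dn/(n\ell(n)^2)<\infty$. Adaptation to two smoothness levels also fails when $L<2$, and we find the exact polynomial loss.

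We then construct Gaussian mixtures on the Sobolev space that have $L=2$ and attain Pinsker's exact constant on every ball.

*Key words and phrases.* White noise, Bayes, minimax, Lipschitz constant, log-concave priors, superefficiency.

## 1. Introduction

This paper concerns Bayes estimation of a signal in white noise under squared error loss. The signal lies in a Sobolev space $E_q$. One would like a prior that lives on $E_q$ and whose Bayes estimator attains the minimax rate $n^{-2q/(2q+1)}$ on the balls of that space.

Zhao (2000, Theorem 5.2) proved that no Gaussian prior does both. Her Theorem 6.1 supplies a mixture of Gaussian priors that does. The estimators that fail are linear and those that succeed are not, so it is natural to ask how much nonlinearity is needed.

We measure this by the Lipschitz constant of the Bayes estimator. It equals the largest ratio, over data sets and linear functionals, of the posterior variance of the functional to the variance of its usual unbiased estimator. It is at most one for every log-concave prior. Write $L(\pi)$ for its upper limit as $n\to\infty$ through real values. Throughout, priors have finite second moment and do not depend on $n$.

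We first show that Zhao's obstruction persists for all priors with $L(\pi)<2$, on every ball whose interior has positive prior probability (Theorem 4.1). No independence, symmetry or mixture structure is assumed. The attainable rates turn out to be the same throughout the range $1\le L<2$. Roughly, the sample size must be divided by slightly more than $\sqrt{\log n}$.

At $L=2$ the loss disappears. Theorem 5.2 gives a prior on $E_q$ whose Bayes estimators are all 2-Lipschitz and are asymptotically minimax, including the constant. The same threshold governs adaptation to unknown smoothness, wherever the prior is supported (Theorem 4.2).

Earlier lower bounds treat particular families of priors. Castillo (2008) and Agapiou and Wang (2024) study Gaussian priors. Agapiou, Dashti and Helin (2021) give contraction rates for product priors with tails between Gaussian and exponential. Dolera, Favaro and Giordano (2024) give matching upper and lower bounds for Laplace products. The exponent in our Theorem 4.2 is the one found there for oversmoothing Laplace priors. We show that no prior with $L(\pi)<2$ improves on it.

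Brown, Low and Zhao (1997) showed that a rate minimax estimator can be superefficient at every point of a Sobolev ball. Cai (2008) showed that a rate minimax coordinatewise rule cannot be superefficient, and hence cannot adapt. We follow the logic of his argument, for a different class of estimators. The role of the constrained risk inequality of Brown and Low (1996) is taken by an inequality that compares different sample sizes. Its proof uses the filtering equation of Fujisaki, Kallianpur and Kunita (1972), which also underlies the stochastic localization of Eldan (2013).

On the positive side, Shen and Wasserman (2001) studied the posterior for Zhao's mixtures, and Gao and Zhou (2016) obtained exact adaptive rates from blockwise scale mixtures. Blockwise shrinkage is known to attain Pinsker's constant; see Efromovich and Pinsker (1984) and Cai, Low and Zhao (2009). Proper Bayes versions of Stein shrinkage go back to Strawderman (1971). Our construction draws on these ideas. What it adds is the bound 2 on the Lipschitz constant, for all data and all $n$.

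Section 2 describes the model. Section 3 proves the risk inequality, and Section 4 derives the negative results. Section 5 constructs priors showing that they are sharp. Two calculations are placed in the Appendix.

## 2. White noise model

We observe

$$Y_i=\theta_i+n^{-1/2}Z_i,\qquad i=1,2,\dots,$$

where $\theta\in\ell_2$, the $Z_i$ are independent standard normal variables, and $n>0$ is real. For $q>0$ let

$$\|\theta\|_q^2=\sum i^{2q}\theta_i^2,\qquad E_q=\{\|\theta\|_q<\infty\},\qquad E_q(B)=\{\|\theta\|_q^2\le B\}.$$

The unsubscripted norm is that of $\ell_2$. A *prior* is a probability measure $\pi$ on $\ell_2$, not depending on $n$, with $\int\|\theta\|^2d\pi<\infty$. Its Bayes estimator is $\hat\theta_n=E(\theta\mid Y)$. Put

$$R_n(\theta)=E_\theta\|\hat\theta_n-\theta\|^2,\qquad \bar R_n(q,B)=\sup_{\theta\in E_q(B)}R_n(\theta).$$

By Pinsker (1980), the minimax risk over $E_q(B)$ is asymptotic to $P(q,B)n^{-2q/(2q+1)}$, where

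$$P(q,B)=\{B(2q+1)\}^{1/(2q+1)}\{q/(q+1)\}^{2q/(2q+1)}.$$

It is convenient to realize all sample sizes together. Let $W$ be a sequence of independent Brownian motions and let $X_t=t\theta+W_t$, so that $Y=X_n/n$. The laws of $X_t$ for different $\theta\in\ell_2$ are equivalent, so "almost every $x$" is unambiguous. The posterior given $X_t=x$ is proportional to

$$\exp\{\langle\theta,x\rangle-t\|\theta\|^2/2\}\,\pi(d\theta).\tag{2.1}$$

Let $m_t(x)$ be its mean and $A_t(x)$ its covariance operator.

**Definition 2.1.** Set $L_t(\pi)=t\operatorname{ess\,sup}_x\|A_t(x)\|_{\rm op}$ and $L(\pi)=\limsup_{t\to\infty}L_t(\pi)$.

Since $\hat\theta_n(Y)=m_n(nY)$, part (a) below identifies $L_n$ with the Lipschitz constant of $\hat\theta_n$ under $\ell_2$ perturbations of $Y$. A prior is *log-concave* if all its finite dimensional marginals are.

**Lemma 2.1.** *(a) Let $F\subset\ell_2$ be a finite dimensional subspace. For almost every $x$, the map $v\mapsto m_t(x+v)$ is continuously differentiable on $F$, with derivative $A_t(x+v)$. In particular it is monotone and $(L_t/t)$-Lipschitz.*

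*(b) If $L_t\le2$, then $R_t^{1/2}$ is 3-Lipschitz and*

$$R_t(\theta)\le18\|\theta\|^2+32\int\|\theta'\|^2\pi(d\theta').\tag{2.2}$$

*(c) If $\pi$ is log-concave, then $L_t\le1$ for all $t$.*

**Proof.** (a) For almost every $x$, the measure (2.1) at $x+v$ integrates $1+\|\theta\|^2$ for every $v$ in a given lattice of $F$. Convexity of the exponential then justifies differentiation under the integral throughout $F$. The bound on the derivative holds for almost every $v$ by Fubini's theorem, and for all $v$ by continuity.

(b) Using the same noise at $\theta$ and $\theta'$ gives $R_t(\theta)^{1/2}\le R_t(\theta')^{1/2}+3\|\theta-\theta'\|$. Take the $L^2(\pi)$ norm in $\theta'$, and note that the Bayes risk is at most $\int\|\theta'\|^2d\pi$.

(c) Let $u$ be a unit vector supported on the first $k$ coordinates. The inequality of Brascamp and Lieb (1976) bounds the variance of $\langle u,\theta\rangle$, given the first $k$ coordinates of $X_t$, by $1/t$. Let $k\to\infty$ and apply martingale convergence to a countable dense set of such $u$. □

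A dot denotes a time derivative, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

**Lemma 2.2.** *Suppose $L_t\le2$ on $[n,T]$. Let $\xi$ be a Gaussian vector in a finite dimensional subspace of $\ell_2$, independent of $W$, with any mean and with covariance at most $uI$. Let $k:[n,T]\to\ell_2$ be Lipschitz. Write $M$ and $A$ for $m_t$ and $A_t$ evaluated at $W_t+\xi+k(t)$, and let $V=E\|M-EM\|^2$. Then $EM$ and $E\|M\|^2$ are absolutely continuous in $t$, and almost everywhere*

$$\frac d{dt}EM=EA(\dot k-M),\qquad \frac d{dt}E\|M\|^2=E\|A\|_{\rm HS}^2+2E\langle M,A(\dot k-M)\rangle.\tag{2.3}$$

*Moreover,*

$$V\le(t+u)E\|A\|_{\rm HS}^2,\tag{2.4}$$

*and if $\xi$ is constant,*

$$2V\le tE\|A\|_{\rm HS}^2+t\|EA\|_{\rm HS}^2.\tag{2.5}$$

**Proof.** Condition on $\xi$ and extend $\xi+k$ linearly to $[0,n]$, starting from zero. The law of the shifted process is equivalent to that of $W$. Lemma A1 therefore gives

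$$dM=A\,dW+A(\dot k-M)\,dt$$

in each coordinate. Here $\|A\|_{\rm op}\le2/n$, and $E\|M\|^2$ is bounded by (2.2). Apply Itô's formula to the square of each coordinate, take expectations, and sum using monotone and dominated convergence. This proves (2.3).

For a square integrable function $f$ of independent standard normal variables, with bounded gradient, the Hermite expansion gives

$$\operatorname{Var}f\le E\|\nabla f\|^2,\qquad 2\operatorname{Var}f\le E\|\nabla f\|^2+\|E\nabla f\|^2.$$

Apply these to the coordinates of $M$, in a basis diagonalizing the covariance of $\xi$, and sum. □

Translating the prior does not change $L_t$. Applying (2.3) with $\xi=k=0$ to a translate shows that, for every $\theta$,

$$t^4R_t(\theta)\ \text{ is nondecreasing on any interval where }L_t\le2.\tag{2.6}$$

## 3. A risk inequality

We show that when $L<2$, a small risk at one point forces a large risk nearby.

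The source of the number 2 can be described informally. Perturb the data at time $n$, and then continue sampling from the unperturbed signal. By (2.3) and (2.4), the variance of the estimator decays no faster than $t^{1-2L}$. A centered Gaussian perturbation, however, is absorbed into the noise, and its squared effect on a Lipschitz estimator is $O(t^{-3})$. These rates are compatible only if $L\ge2$.

The mean of the estimator could decay faster than its variance. We control it by a feedback shift of the data.

Throughout this section, $L_t\le L<2$ for all $t\ge n$. We may enlarge $L$ so that $\delta=2-L\le1/6$. Constants $c$ and $C$ depend only on $L$. Put

$$r(t)=tR_t(0)=tE\|m_t(W_t)\|^2.$$

**Lemma 3.1.** *Let $\xi$ be as in Lemma 2.2. Let $\lambda$ be smooth and positive on a compact subinterval of $[n,\infty)$, and set $\sigma(t)=t+\lambda(t)$. There is a Lipschitz path $\mu(t)$ in $\ell_2$ such that*

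$$M=m_t(W_t+\xi-\lambda\mu)\quad\text{has mean }\mu.$$

*With $A$ and $V$ as in Lemma 2.2, almost everywhere,*

$$\dot V+\dot\sigma\frac d{dt}\|\mu\|^2\ \ge\ E\|A\|_{\rm HS}^2-\frac{2L}tV-\frac{2\dot\sigma^2}{\lambda+t/L}\|\mu\|^2.\tag{3.1}$$

*At any time with $\lambda(t)=t$, the quantity $g(t)=E\|m_t(W_t+\xi)\|^2$ satisfies*

$$g/5\le V+2\|\mu\|^2\le10g.\tag{3.2}$$

**Proof.** The map $\Phi_t(k)=Em_t(W_t+\xi+k)$ is monotone and Lipschitz in $k$. By (2.2) and (2.3) it is also Lipschitz in $t$, uniformly for bounded $k$.

Thus $H_t(\mu)=\mu-\Phi_t(-\lambda\mu)$ is Lipschitz and strongly monotone with constant one. It has a unique zero $\mu(t)$, because $I-\eta H_t$ is a contraction for small $\eta>0$. Strong monotonicity gives $\|\mu(t)-\mu'\|\le\|H_t(\mu')\|$ for every $\mu'$. Taking $\mu'=0$ gives $\|\mu\|\le\sqrt g$. Taking $\mu'=\mu(s)$ shows that the path is Lipschitz.

Apply (2.3) with $k=-\lambda\mu$. Put $w=M+\dot\lambda\mu$ and $e=-\lambda\dot\mu$, so that $\dot k-M=e-w$. Then

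$$EA(w-e)=e/\lambda,\qquad \dot V+\dot\sigma\frac d{dt}\|\mu\|^2=E\|A\|_{\rm HS}^2-2E\langle w,A(w-e)\rangle.$$

The first identity says that $e$ minimizes

$$E\langle w-e',A(w-e')\rangle+\|e'\|^2/\lambda$$

over nonrandom $e'$, and that the minimum equals $E\langle w,A(w-e)\rangle$. Since $Ew=\dot\sigma\mu$ and $A\le(L/t)I$, this minimum is at most

$$\frac LtV+\min_{e'}\Big\{\frac Lt\|\dot\sigma\mu-e'\|^2+\frac{\|e'\|^2}\lambda\Big\}=\frac LtV+\frac{\dot\sigma^2\|\mu\|^2}{\lambda+t/L}.$$

This proves (3.1).

If $\lambda=t$, then $\|M-m_t(W_t+\xi)\|\le2\|\mu\|$. Together with $\|\mu\|\le\sqrt g$ and $V+2\|\mu\|^2=E\|M\|^2+\|\mu\|^2$, this gives (3.2). □

We begin with Gaussian perturbations. For a nonnegative operator $S$ of finite rank, define

$$\mathcal N_t(S)=tE\|m_t(\sqrt t\,(I+S)Z)\|^2.$$

**Proposition 3.1.** *For $t\ge n$, $K\ge1$ and $x=1+\|S\|_{\rm op}$,*

$$\mathcal N_t(S)\le400x^4\{K^2r(Kt)+K^{-2\delta}\|S\|_{\rm HS}^2\}.\tag{3.3}$$

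**Proof.** Let $\xi$ be centered with covariance $Q=t(2S+S^2)$. Then $\mathcal N_t(S)=tg(t)$, and we may take $u=t(x^2-1)$.

Use Lemma 3.1 for $s\in[t,Kt]$, with $\lambda(s)=s$, and put $G=V+2\|\mu\|^2$. By (3.1) and (2.4),

$$s\dot G\ge\frac s{s+u}V-2LV-\frac{4L}{L+1}\,2\|\mu\|^2\ge-\Big(2L-1+\frac u{s+u}\Big)G,$$

since $4L/(L+1)\le8/3\le2L-1$. Now $\int_t^\infty u\,ds/\{s(s+u)\}=\log x^2$. Integration and (3.2) therefore give

$$g(t)\le50x^2K^{2L-1}g(Kt).\tag{3.4}$$

At $s=Kt$, the variable $W_s+\xi$ has the law of $\sqrt s\,(I+S')Z$, where

$$0\le S'=(I+Q/s)^{1/2}-I\le Q/(2s)\le xS/K.$$

Comparison with $\sqrt s\,Z$ through Lemma 2.1(a) yields

$$sg(s)\le2r(s)+8x^2K^{-2}\|S\|_{\rm HS}^2.$$

Substitute this in (3.4). □

To obtain exact rates we must also follow nonrandom perturbations that are much larger than the noise. For these we use (2.5). The next result controls its last term. Put $\alpha=\delta/13$.

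**Proposition 3.2.** *Let $t\ge n$ and $\varphi>0$, and suppose $r(s)\le\varphi(s/t)^2$ for all $s\ge t$. If $k\in\ell_2$ and $H\ge\max(\varphi,\|k\|^2/t)$, then $J=tEA_t(W_t+k)$ satisfies*

$$\|J\|_{\rm HS}^2\le CH(\varphi/H)^\alpha.\tag{3.5}$$

**Proof.** Let $\Pi$ be the projection onto finitely many coordinates. It suffices to bound $\rho=\|\Pi J\Pi\|_{\rm HS}$. Put

$$y=6(H/\varphi)^\alpha,\qquad S=y\,\Pi J\Pi.$$

If $y\rho^2\le6H$ we are done, so assume the contrary.

By monotonicity,

$$\big\langle m_t(\sqrt t\,(I+S)Z)-m_t(\sqrt t\,Z+k),\ \sqrt t\,SZ-k\big\rangle\ge0.$$

We take expectations. Gaussian integration by parts gives

$$E\langle m_t(\sqrt t\,Z+k),\sqrt t\,SZ\rangle=\operatorname{tr}(SJ)=y\rho^2.$$

Also,

$$E\langle m_t(\sqrt t\,Z+k),k\rangle\le\big(\sqrt{\varphi/t}+2\|k\|/t\big)\|k\|\le3H.$$

The Cauchy–Schwarz inequality now gives

$$y\rho^2\le3H+\mathcal N_t(S)^{1/2}(y\rho+\sqrt H).$$

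Since $3H\le y\rho^2/2$ and $\sqrt H\le y\rho$, it follows that $\rho^2\le16\mathcal N_t(S)$. As $1+\|S\|_{\rm op}\le3y$, Proposition 3.1 yields

$$\rho^2\le C_0y^4(K^4\varphi+K^{-2\delta}y^2\rho^2)$$

with an absolute constant $C_0\ge1$. Choose $K^{2\delta}=2C_0y^6$ and absorb the last term, obtaining $\rho^2\le Cy^{4+12/\delta}\varphi$. Finally, $\alpha(4+12/\delta)\le1-\alpha$, which gives (3.5). □

We can now prove the main inequality. Let $\psi(z)=\max(z^{-1/2},z^2)$.

**Theorem 3.1.** *For each $L<2$ there is an $\varepsilon>0$ with the following property. Let $T\ge n$, let $d\ge1/\varepsilon$ be an integer, and let $\theta^0\in\ell_2$. Suppose that*

$$L_t(\pi)\le L\quad\text{and}\quad tR_t(\theta^0)\le\varepsilon d\,\psi(t/T)\qquad\text{for all }t\ge n.\tag{3.6}$$

*Then every $d$-dimensional subspace $F\subset\ell_2$ contains a vector $v$ with*

$$\|v\|^2=dT/n^2\quad\text{and}\quad R_n(\theta^0+v)\ge\|v\|^2/4.$$

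**Proof.** Translate so that $\theta^0=0$, and take $\varepsilon\le1/4$. Write $\Psi_t(k)=Em_t(W_t+k)$. The mean of $\hat\theta_n$ at $v=h/n$ is $\Psi_n(h)$. If the conclusion fails, then

$$\|\Psi_n(h)\|\ge\|h\|/(2n)\qquad\text{for all }h\in F\text{ with }\|h\|^2=dT.\tag{3.7}$$

We carry this bound forward to time $T$ and contradict Proposition 3.1 there.

(i) *A differential inequality.* Fix such an $h$. Put $b=\alpha/4$ and $z=t/T$. Apply Lemma 3.1 on $[n,T]$ with

$$\xi=h,\qquad \sigma=2Tz^{1-b},\qquad \lambda=\sigma-t\ge t.$$

Let

$$G=V+\dot\sigma\|\mu\|^2,\qquad k=h-\lambda\mu,\qquad J=tEA_t(W_t+k).$$

We have $t\ddot\sigma=-b\dot\sigma$ and

$$\frac{2t\dot\sigma}{\lambda+t/L}\le\frac{2(1-b)}{1-z^b/4}\le2(1-b)+z^b.$$

Also $2L-2\le2-b$. Hence (3.1) and (2.5) give

$$t\dot G\ge-(2-b+z^b)G-\|J\|_{\rm HS}^2/t.$$

The function $\Gamma=Tz^{2-b}e^{z^b/b}G$ therefore satisfies

$$t\dot\Gamma\ge-e^{1/b}z^{1-b}\|J\|_{\rm HS}^2.\tag{3.8}$$

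(ii) *The error term.* The definition of $\mu$ says that $k+\lambda\Psi_t(k)=h$. Take the inner product with $k$ and use monotonicity and then (3.6). This gives

$$\|k\|\le\|h\|+\lambda\|\Psi_t(0)\|\le\|h\|\big(1+2\sqrt\varepsilon\,z^{1/4-b}\big)\le2\|h\|.$$

Proposition 3.2 thus applies with $H=4d/z$ and $\varphi=\varepsilon dz^{-1/2}$. It gives $\|J\|_{\rm HS}^2\le Cd\varepsilon^\alpha z^{2b-1}$. Integrating (3.8), we find

$$\Gamma(T)\ge\Gamma(n)-Cd\varepsilon^\alpha.\tag{3.9}$$

(iii) *The endpoints.* At $t=n$, (3.7) and $\lambda\ge n$ give

$$\frac{\|h\|}{2n}\le\|\Psi_n(h)\|\le\|\mu\|+\frac2n\|\lambda\mu\|\le\frac3n\|\lambda\mu\|.$$

Consequently

$$\Gamma(n)\ge\frac{1-b}{2T}\sigma^2\|\mu\|^2\ge\frac{1-b}{72}\,d\ge\frac d{100}.$$

At $t=T$ we have $\lambda=T$ and $\dot\sigma\le2$, so (3.2) bounds $G(T)$ by $10E\|m_T(W_T+h)\|^2$. For all sufficiently small $\varepsilon$, (3.9) now shows that

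$$TE\|m_T(W_T+h)\|^2\ge cd,\tag{3.10}$$

where $c>0$ does not depend on $\varepsilon$.

(iv) *Averaging over $h$.* Let $\zeta$ be standard normal in $F$, independent of $W$, and take $h=\sqrt{dT}\,\zeta/\|\zeta\|$. Then $E\|h-\sqrt T\zeta\|^2\le2T$.

The variable $W_T+\sqrt T\zeta$ has the law of $\sqrt T(I+S)Z$, where $S$ is $\sqrt2-1$ times the projection onto $F$. By (3.10), Lemma 2.1(a) and Proposition 3.1,

$$cd\le2\mathcal N_T(S)+16\le3200\,d\,(K^4\varepsilon+K^{-2\delta})+16\varepsilon d.$$

Choosing first $K$ large and then $\varepsilon$ small, both depending only on $L$, gives a contradiction. □

## 4. Priors below the threshold

A prior that charges $E_q$ makes its estimator superefficient, on average, at its own draws from that space. Theorem 3.1 converts this into a lower bound on the maximum risk.

We apply that theorem with $F$ spanned by the first $d$ coordinates and with

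$$T=\varrho^2n^2d^{-(2q+1)},\tag{4.1}$$

where $\varrho>0$ and $\|\theta^0\|_q+\varrho\le\sqrt B$. The resulting vector has $\|v\|_q\le d^q\|v\|=\varrho$. Thus, whenever the hypotheses of Theorem 3.1 hold,

$$\bar R_n(q,B)\ge\varrho^2d^{-2q}/4.\tag{4.2}$$

**Theorem 4.1.** *Let $q>0$. Suppose that $L(\pi)<2$ and $\pi(\|\theta\|_q^2<B)>0$. Then*

$$\lim_{n\to\infty}n^{2q/(2q+1)}\bar R_n(q,B)=\infty.\tag{4.3}$$

*Furthermore, if $\ell:[1,\infty)\to[1,\infty)$ is nondecreasing and $\bar R_n(q,B)=O\big((\ell(n)/n)^{2q/(2q+1)}\big)$, then*

$$\int_1^\infty\frac{dn}{n\,\ell(n)^2}<\infty.\tag{4.4}$$

**Proof.** Fix $L\in(L(\pi),2)$. All sample sizes below are large enough that $L_t\le L$ from then on. Choose $B'<B$ such that $\mathcal C=E_q(B')$ has positive prior probability. Put

$$\pi'=\pi(\cdot\mid\mathcal C),\qquad s_i=\int\theta_i^2d\pi',\qquad \eta_j^2=2^{-j}+2^{2qj}\sum_{i>2^j}s_i.$$

Since $\sum i^{2q}s_i\le B'$, we have $\sum\eta_j^2<\infty$.

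(i) *Average risk under $\pi'$.* Let $m_t'$ be the posterior mean for $\pi'$, and let $p(x)=\pi(\mathcal C\mid X_t=x)$. Jensen's inequality, applied in each direction, gives

$$p\,\|m_t'-m_t\|^2\le\|A_t\|_{\rm op}\le2/t.$$

The marginal law of $X_t$ under $\pi'$ has density $p/\pi(\mathcal C)$ with respect to its marginal law under $\pi$. So $\int R_t\,d\pi'$ exceeds the Bayes risk of $\pi'$ by at most $2/\{t\pi(\mathcal C)\}$. Bounding that Bayes risk by the risk of truncating $Y$ after $2^j$ coordinates, we obtain

$$\int tR_t\,d\pi'\le\frac2{\pi(\mathcal C)}+2^j+t\,2^{-2qj}\eta_j^2\le3\cdot2^j\max(1,t/T).\tag{4.5}$$

The last inequality holds for large $j$ and any $T\le2^{j(2q+1)}/\eta_j^2$.

(ii) *A single good point.* Let $t_l=2^lT$ for $l\in\mathbb Z$. By (4.5),

$$\int\sum_{l:\,t_l\ge n}\frac{t_lR_{t_l}(\theta)}{\psi(2^l)}\,\pi'(d\theta)\le3\cdot2^j\Big(\sum_{l<0}2^{l/2}+\sum_{l\ge0}2^{-l}\Big)\le14\cdot2^j.$$

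Choose $\theta^0\in\mathcal C$ at which the integrand is at most $14\cdot2^j$. Comparing $t$ with the next grid point through (2.6) gives

$$tR_t(\theta^0)\le448\cdot2^j\,\psi(t/T)\qquad\text{for all }t\ge n.$$

Thus (3.6) holds with $d=\kappa2^j$, where $\kappa=\lceil448/\varepsilon\rceil$.

Take $\varrho=\sqrt B-\sqrt{B'}$ and define $T$ by (4.1). The restriction $n\le T\le2^{j(2q+1)}/\eta_j^2$ becomes a restriction on $n$. By (4.2), there are positive constants $c_0,c_1,c_2$ such that, for all large $j$,

$$\bar R_n(q,B)\ge c_02^{-2qj}\quad\text{whenever}\quad c_12^{j(2q+1)}\le n\le c_22^{j(2q+1)}/\eta_j.\tag{4.6}$$

(iii) *The two conclusions.* Fix $D\ge c_1$. Given a large $n$, choose $j$ with

$$D2^{j(2q+1)}\le n<D2^{(j+1)(2q+1)}.$$

Since $\eta_j\to0$, (4.6) applies. It gives $n^{2q/(2q+1)}\bar R_n(q,B)\ge c_0D^{2q/(2q+1)}$. As $D$ is arbitrary, (4.3) follows.

Next use (4.6) at $n_j=c_22^{j(2q+1)}/\eta_j$. The assumed upper bound forces $\ell(n_j)\ge c_3/\eta_j$ for some $c_3>0$. Since $\eta_j\ge2^{-j/2}$, we have $n_j\le2^{j(2q+2)}$ for large $j$. Hence

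$$\sum_j\ell\big(2^{j(2q+2)}\big)^{-2}<\infty,$$

which is equivalent to (4.4) because $\ell$ is monotone. □

**Remark.** Every prior with $\pi(E_q)>0$ satisfies the condition on $B$ once $B$ is large. A centered Gaussian prior on $E_q$ satisfies it for every $B$. For those priors (4.3) is Theorem 5.2 of Zhao (2000), with a limit in place of her upper limit.

The next theorem makes no assumption about the support of the prior.

**Theorem 4.2.** *Let $0<q<p$ and $L(\pi)<2$. Suppose that $R_n(\theta^0)=O(n^{-2p/(2p+1)})$ at one point $\theta^0$ with $\|\theta^0\|_q^2<B$. Then*

$$\liminf_{n\to\infty}n^{2q/(p+q+1)}\bar R_n(q,B)>0.\tag{4.7}$$

*In particular, no prior with $L(\pi)<2$ is rate minimax on Sobolev balls of two different smoothness levels.*

**Proof.** There is a constant $C_1$ such that, for all large $t$ and all $T>0$,

$$tR_t(\theta^0)\le C_1t^{1/(2p+1)}\le C_1T^{1/(2p+1)}\psi(t/T).$$

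Let $d=\lceil\kappa n^{1/(p+q+1)}\rceil$ and $\varrho=\sqrt B-\|\theta^0\|_q$, and define $T$ by (4.1). Then

$$T\sim\varrho^2\kappa^{-(2q+1)}n^{(2p+1)/(p+q+1)}.$$

For a sufficiently large fixed $\kappa$ and all large $n$, we have $C_1T^{1/(2p+1)}\le\varepsilon d$ and $T\ge n$. Now (4.2) gives (4.7). For the last assertion take $\theta^0=0$. □

## 5. Block priors

The priors in this section make consecutive blocks of coordinates independent. The posterior then factors over the blocks. Risks add, and $L_n$ is the supremum of its values for the individual blocks. Write $\theta_{(j)}$ for the $j$th block and $R_n^{(j)}$ for its contribution to the risk.

We first show that the bounds of Section 4 are already attained with $L\le1$.

**Theorem 5.1.** *(a) Let $q>0$, and let $\ell\ge1$ be nondecreasing and satisfy (4.4). There is a log-concave prior with $\pi(E_q)=1$ and*

$$\bar R_n(q,B)=O\big((\ell(n)/n)^{2q/(2q+1)}\big)\quad\text{for every }B.$$

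*(b) For each $p>0$ there is a log-concave prior with $\bar R_n(q,B)=O(n^{-2q/(p+q+1)})$ for every $q\in(0,p]$ and every $B$.*

**Proof.** For $j\ge0$, give the block $\{2^j,\dots,2^{j+1}-1\}$ the density proportional to $\exp(-\gamma_j\|\theta_{(j)}\|)$. This is the group lasso prior; see Kyung, Gill, Ghosh and Casella (2010). Its second moment is $2^j(2^j+1)/\gamma_j^2$.

Integration by parts in the posterior shows that the Bayes estimate of the block is within $\gamma_j/n$ of $Y_{(j)}$. Together with (2.2), this gives

$$R_n^{(j)}(\theta)\le\min\Big\{\frac{2^{j+1}}n+\frac{2\gamma_j^2}{n^2},\ \ 18\|\theta_{(j)}\|^2+\frac{64\cdot4^j}{\gamma_j^2}\Big\}.\tag{5.1}$$

We use the first bound for $j\le J$ and the second for $j>J$.

(a) Take $\gamma_j=2^{j(q+1)}\ell(2^j)$. Then $\int\|\theta\|_q^2d\pi$ is at most a constant times $\sum_j\ell(2^j)^{-2}$, which is finite.

If $\ell(n)>n$, the second bound alone suffices. Otherwise let $J$ be the largest integer with $2^{J(2q+1)}\le n/\ell(n)$. Since $\ell(2^j)\le\ell(n)$ for $j\le J$, the total risk is at most a constant times

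$$\frac{2^J}n+\frac{2^{2J(q+1)}\ell(n)^2}{n^2}+(B+1)2^{-2qJ}=O(2^{-2qJ}).$$

(b) Take $\gamma_j=2^{j(p+1)}$ and $2^J\asymp n^{1/(p+q+1)}$. The sum of the bounds (5.1) is again $O(2^{-2qJ})$. □

To reach the minimax rate we use compound priors. Let $\nu(d,a,\beta)$ be the law on $\mathbb R^d$ obtained by drawing $\tau$ from the gamma distribution with shape $a$ and rate $\beta$, and then drawing from $N(0,\tau I_d)$.

Rescaling the observations by $\sqrt n$ reduces the sample size to one and replaces $\beta$ by $\beta/n$. At sample size one, put $w=1/(1+\tau)$. The marginal density of the data is

$$f(y)\propto\int_0^1w^{d/2-a-1}(1-w)^{a-1}e^{-\beta/w}e^{-w\|y\|^2/2}\,dw,\tag{5.2}$$

and the Bayes estimator is $y+\nabla\log f(y)$.

**Lemma 5.1.** *Suppose that $1\le a\le d/2-1$, $L>1$ and*

$$(d/2-a-1)(L-1)^2+(a-1)L^2\ge d/2.\tag{5.3}$$

*Then $L_n(\nu(d,a,\beta))\le L$ for all $n$ and $\beta$.*

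**Proof.** We may take $n=1$. The posterior covariance is $I+\nabla^2\log f$. It therefore suffices to show that $f(y)e^{-(L-1)\|y\|^2/2}$ is log-concave.

Substitute $z=1/(L-1+w)$ in (5.2). The function becomes a constant times

$$\int_{1/L}^{1/(L-1)}\exp\Big\{-\frac{\|y\|^2}{2z}-\frac{\beta z}{1-(L-1)z}-\chi(z)\Big\}\,dz,$$

where

$$\chi(z)=\frac d2\log z-\Big(\frac d2-a-1\Big)\log\{1-(L-1)z\}-(a-1)\log(Lz-1).$$

The function $\|y\|^2/z$ is jointly convex, and $z/\{1-(L-1)z\}$ is convex. By (5.3) and $0<w<1$,

$$z^2\chi''(z)=\Big(\frac d2-a-1\Big)\frac{(L-1)^2}{w^2}+(a-1)\frac{L^2}{(1-w)^2}-\frac d2\ge0.$$

The integrand is thus log-concave in $(y,z)$. Its integral over $z$ is log-concave by the theorem of Prékopa (1973). □

For example, $a=d/4$ and $d\ge9$ give $L_n\le7/4$. These densities are unbounded at the origin, so Section 4 covers more than log-concave priors. The case needed next is $a=2$ and $d\ge6$, which gives $L_n\le2$.

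Fix $p>0$. For $j\ge1$, let the $j$th block have length $d_j=16\lceil e^{\sqrt j}\rceil$. It ends at $k_j=d_1+\dots+d_j$, and we put $k_0=0$. Define

$$\pi_p=\bigotimes_{j\ge1}\nu\big(d_j,\,2,\,k_j^{2p+1}\big).$$

**Theorem 5.2.** *The prior $\pi_p$ has $L_n(\pi_p)\le2$ for all $n$, and $\pi_p(E_q)=1$ for all $q<p$. For every $q>\max(0,p-1/2)$ and every $B>0$,*

$$\lim_{n\to\infty}n^{2q/(2q+1)}\bar R_n(q,B)=P(q,B).\tag{5.4}$$

*Consequently $L(\pi_p)=2$.*

**Proof.** The Lipschitz bound is Lemma 5.1. For $0\le q<p$,

$$\int\|\theta\|_q^2\,d\pi_p\le2\sum_jd_jk_j^{2q-2p-1}\le2\sum_ii^{2q-2p-1}<\infty.$$

To prove (5.4), note that $d_j/k_{j-1}\to0$ and that $O(\log^2x)$ blocks meet $[1,x]$. Put $N=n^{1/(2q+1)}$, fix $D>0$, and let $\theta\in E_q(B)$.

First consider the blocks that meet $[1,DN]$. Lemma A2 gives

$$R_n^{(j)}(\theta)\le\min_c\Big\{\frac{c^2d_j}n+(1-c)^2\|\theta_{(j)}\|^2\Big\}+\frac1n\Big(\frac{4k_j^{2p+1}}n+8\sqrt{d_j}\Big).$$

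Since $2(p-q)<1$, the last terms sum to

$$n^{-1}O(\log^2n)\big(N^{2(p-q)}+N^{1/2}\big)=o(N/n).$$

In the minimum use Pinsker's weight at the left end of the block, namely

$$c=\Big\{1-\Big(\frac{k_{j-1}+1}{N_*}\Big)^q\Big\}_+,\qquad N_*^{2q+1}=\frac{nB(q+1)(2q+1)}q.$$

Then $1-c\le(i/N_*)^q$ throughout the block. The variance terms are bounded by a Riemann sum whose mesh tends to zero. The minima therefore sum to at most

$$BN_*^{-2q}+(1+o(1))\frac{N_*}n\int_0^1(1-x^q)^2dx=\{P(q,B)+o(1)\}\frac Nn.$$

For the remaining blocks, Lemma 2.1(b) gives

$$R_n^{(j)}(\theta)\le18\|\theta_{(j)}\|^2+2R_n^{(j)}(0).$$

The first terms sum to at most $18BD^{-2q}N/n$. By Lemma A2 and (2.2),

$$R_n^{(j)}(0)\le\min\big(22/n,\ 64d_jk_j^{-2p-1}\big).$$

Use the first bound for blocks meeting $[1,n^{1/(2p)}]$ and the second for the others. This shows that $\sum_jR_n^{(j)}(0)=O(n^{-1}\log^2n)$.

The upper limit in (5.4) is thus at most $P(q,B)+18BD^{-2q}$. Let $D\to\infty$. Pinsker's theorem supplies the matching lower bound.

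Finally, Theorem 4.1, applied with $q$ just below $p$ and $B$ large, excludes $L(\pi_p)<2$. □

Taking $q<p<q+1/2$ and combining Theorems 4.1, 5.1 and 5.2 gives the threshold.

**Corollary 5.1.** *Let $q>0$ and $L\ge1$, and consider the priors with $\pi(E_q)=1$ and $L(\pi)\le L$.*

*(a) One of them attains the minimax rate on every ball of $E_q$ if and only if $L\ge2$. In that case one of them attains Pinsker's constant on every ball of every $E_{q'}$ with $q'\ge q$.*

*(b) If $L<2$ and $\ell\ge1$ is nondecreasing, one of them attains the rate $(\ell(n)/n)^{2q/(2q+1)}$ on every ball if and only if (4.4) holds. In particular, $\ell(n)=(1+\log n)^\gamma$, with $\gamma\ge0$, is attainable exactly when $\gamma>1/2$.*

## Appendix

The first lemma is the standard filtering equation. We include a proof because there are infinitely many observation coordinates.

**Lemma A1.** *If the law of the process $X$ on $[0,T]$ is equivalent to that of $W$, then $m_t(X_t)$ has a version satisfying, in each coordinate,*

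$$dm_t=A_t\,(dX_t-m_t\,dt).$$

**Proof.** Stochastic integrals are unchanged by an equivalent change of measure, so take $X=W$. Put

$$\Lambda_t(\theta)=\exp\{\langle\theta,X_t\rangle-t\|\theta\|^2/2\},\qquad \rho_t(\phi)=\int\phi\,\Lambda_t\,d\pi.$$

For each $\theta$, both $\Lambda_t$ and $\Lambda_tX_{t,j}-\theta_j\int_0^t\Lambda_s\,ds$ are martingales. Their $L^1$ norms are at most $1$ and $\sqrt t+2t|\theta_j|$, respectively.

Let $\phi=1$ or $\phi=\theta_i$. Fubini's theorem and the second moment assumption show that

$$\rho_t(\phi)\quad\text{and}\quad\rho_t(\phi)X_{t,j}-\int_0^t\rho_s(\phi\theta_j)\,ds$$

are martingales. By martingale representation, the first is a stochastic integral with respect to $X$. The second identifies its $j$th integrand as $\rho_t(\phi\theta_j)$. Now apply Itô's formula to $\rho_t(\theta_i)/\rho_t(1)$. □

**Lemma A2.** *For the prior $\nu(d,2,\beta)$ with $d\ge16$,*

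$$nR_n(\theta)\le\frac{dn\|\theta\|^2}{d+n\|\theta\|^2}+\frac{4\beta}n+8\sqrt d,\qquad nR_n(0)\le22.$$

**Proof.** By scaling, take $n=1$. Write $U=\|Y\|^2$. The estimator is $(1-\omega)Y$, where $\omega$ is the posterior mean of $w$ in (5.2).

The density $\gamma(\tau)$ of $\tau$ satisfies $\gamma(0)=0$ and $\gamma'\ge-\beta\gamma$. The heat equation and integration by parts in $\tau$ give $\Delta f\le2\beta f$. The risk identity of Stein (1981) then yields

$$R_1(\theta)=d+E\Big\{\frac{2\Delta f}f-\frac{\|\nabla f\|^2}{f^2}\Big\}\le d+4\beta-E\,\omega^2U.\tag{A.1}$$

The factor $e^{-\beta/w}$ is increasing in $w$. Hence $\omega\ge\omega_0$, where $\omega_0$ is the mean of the density on $(0,1)$ proportional to $w^{d/2-3}(1-w)e^{-Uw/2}$. Let $E_*$ denote expectation under that density. Integrating the derivative of $w^{d/2-2}(1-w)^2e^{-Uw/2}$ gives

$$(d-4)(1-\omega_0)-4\omega_0=U\,E_*\{w(1-w)\}\le U\omega_0(1-\omega_0).$$

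Thus $(1-\omega_0)(d-4-U\omega_0)\le4$. So either $1-\omega_0\le2/\sqrt d$, or $U\omega_0\ge d-4-2\sqrt d\ge d-3\sqrt d$. In both cases

$$\omega\ge(1-3/\sqrt d)\min(1,d/U).\tag{A.2}$$

It follows that

$$\omega^2U\ge\min(U,d^2/U)-6\sqrt d=\frac{d^2}{\max(U,d)}-(d-U)_+-6\sqrt d.$$

Since $U$ is stochastically at least as large as $\chi_d^2$, we have $E(d-U)_+\le\sqrt d$. Hence $E\max(U,d)\le d+\|\theta\|^2+\sqrt d$, and Jensen's inequality gives

$$E\,\omega^2U\ge\frac{d^2}{d+\|\theta\|^2}-8\sqrt d.$$

With (A.1), this proves the first bound.

Finally, (A.2) gives $1-\omega\le3/\sqrt d+(1-d/U)_+$. At $\theta=0$, therefore,

$$R_1(0)=E(1-\omega)^2U\le18+2E(U-d)^2/d=22.\qquad\square$$
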